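# Moral AI and Hamilton's Rule: How Little Assortment Reverses the Erosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ao and Wu (2026) show that, under random matching, a moral AI that commits its user to cooperate selects against the conditional cooperators who adopt it. We determine how much assortative matching this conclusion can withstand when the AI may run any protocol with $n$ rounds of voluntary, unilateral, irreversible commitment. Consider an additive Prisoner's Dilemma with benefit–cost ratio $\lambda$, assortativity $r$, and a share $x$ of conditional cooperators. Some protocol has an equilibrium favoring conditional cooperators if and only if
$$r\lambda^n\,[1+\lambda(1-r)x]>r+(1-r)x .$$
If the protocol and its equilibrium can be chosen at each share, the assortativity needed for fixation falls from Hamilton's $1/\lambda$ to below $1/\lambda^{n+1}$. For every Prisoner's Dilemma and every small $r>0$, we also construct a fixed protocol with $O(\log(1/r))$ rounds in which *every* equilibrium favors conditional cooperators, at all positive shares up to any given level below the threshold for cooperation without AI. The number of rounds is optimal up to an additive constant, and no protocol extends the guarantee to that threshold.

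## 1. Introduction

When people delegate their dealings to AI agents, the restrictions built into those agents help determine which people prosper. Ao and Wu (2026) identify a troubling case. An AI that cannot defect allows conditional cooperators to trust one another, and it also allows selfish individuals to exploit them. Selection then reduces the share of conditional cooperators until demand for the AI vanishes.

Their argument uses random matching. A selfish individual faces the same opponents as a conditional cooperator, so she can copy the latter's use of AI and keep the gain from defecting. Families, firms and neighborhoods, however, make like meet like somewhat more often than chance would. We ask how large this tendency must be before a well-designed moral AI selects *for* cooperative preferences.

Hamilton's rule gives a natural first guess. If cooperation delivers $\lambda$ times what it costs, it is favored when the index of assortativity $r$ exceeds $1/\lambda$. If this remained the threshold in the presence of AI, the erosion result would have a wide margin of safety.

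We show that the margin is much narrower, and for additive payoffs we compute it exactly. We allow any finite protocol in which users can bind themselves to cooperate over $n$ rounds, with arbitrary leaks, signals and messages. Each commitment must be voluntary, cannot be withdrawn, and cannot depend on the opponent's simultaneous or later choices. Proposition 1 gives a necessary and sufficient condition for some equilibrium of some protocol to favor conditional cooperators. One round roughly squares Hamilton's threshold, and each further round divides it by about $\lambda$. With one round, the bound is attained by Ao and Wu's own leaky AI, at a leak rate outside the range they study.

The reason is that a voluntary act of cooperation can pay for a commitment $\lambda$ times as large, which can pay for a still larger commitment one round earlier. Only the last act is a material sacrifice, while assortative matching rewards conditional cooperators in proportion to the whole exchange.

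These constructions adjust their terms to the population and select among equilibria. Ao and Wu's theorem does neither, so we also give a reversal that meets their standard. For any Prisoner's Dilemma and any small $r>0$, one fixed protocol makes the share of conditional cooperators rise in every equilibrium, from any positive level to any given level below the threshold for cooperation without AI (Proposition 4). Both this ceiling and the number of rounds, up to an additive constant, are best possible (Proposition 5).

### Literature Review

The closest paper is Ao and Wu (2026), from which we take the preferences, the idea of moral AI as a commitment device, and the selection dynamics. Their model belongs to the indirect evolutionary approach (Güth and Yaari 1992), in which hidden preferences gain nothing over selfishness under random matching (Dekel, Ely, and Yilankaya 2007). They mention assortative matching as a different mechanism and do not combine it with AI.

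Our matching process is standard (Hamilton 1964; Bergstrom 2003). Alger and Weibull (2013) show that it favors a Kantian concern whose weight equals the index of assortativity. They fix the game and vary preferences. We fix preferences and optimize over the commitment protocols that precede the game.

That reciprocity amplifies weak assortment is known from Axelrod and Hamilton (1981), van Veelen, García, Rand, and Nowak (2012), and Van Cleve and Akçay (2014). In those models, behavioral rules are inherited. Our selfish individuals optimize, and may pose as cooperators for as long as it pays. This constraint produces our threshold.

The constructions borrow two ideas. One is separation through a costly signal (Spence 1973; see Frank 1987 on signals of trustworthiness). The other is that a small incentive at the end of an exchange can support large concessions earlier. It appears in Kreps, Milgrom, Roberts, and Wilson (1982), and in the shrinking installments of Pitchford and Snyder (2004), Deng and Conitzer (2017), and Martin and Schlag (2020). Those papers do not study selection on preferences. Our contribution is the exact evolutionary threshold over all protocols, together with a protocol that reverses selection in every equilibrium.

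## 2. The Static Model

### 2.1 Preferences, matching, and AI technologies

Pairs drawn from a continuum play a one-shot Prisoner's Dilemma with actions $C$ and $D$ and material payoffs $T>R>P>S$. Selfish individuals, type $\tau$, maximize material payoff. Conditional cooperators, type $\theta$, have share $x\in(0,1)$ and enjoy extra utility $b>T-R$ from mutual cooperation. Types are private. Type $\theta$ strictly prefers $C$ when the probability that her opponent cooperates exceeds
$$\kappa=\frac{P-S}{R+b-T+P-S},$$
and strictly prefers $D$ when it is below $\kappa$.

With probability $r\in[0,1)$ an individual meets her own type, and otherwise she meets a random individual. The probability of meeting type $\theta$ is therefore
$$p=r+(1-r)x\quad\text{for type }\theta,\qquad q=(1-r)x\quad\text{for type }\tau .$$
Individuals know these probabilities. Ao and Wu study $r=0$.

Let
$$\gamma=\min\{T-R,\,P-S\},\qquad \beta=\max\{T-P,\,R-S\},\qquad \lambda=\beta/\gamma>1 .$$
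Cooperating costs at least $\gamma$ and gives the opponent a positive benefit of at most $\beta$. The game is *additive* if $T-R=P-S$, in which case the cost is always $\gamma$ and the benefit is always $\beta$.

**Definition 1.** An *$n$-round protocol* is a finite game form with perfect recall, structured as follows. A fair coin assigns two roles, and Nature draws a state $\omega$ independently of types. In each round, each player receives a private signal determined by $\omega$ and earlier choices. Both then simultaneously choose from menus that do not depend on their types. After each round a player is either *bound* or *free*, subject to three rules.

1. Everyone starts free, and a bound player stays bound.
2. A player's status after round $k$ is determined by $\omega$, the choices before round $k$, and her own choice in round $k$.
3. Every menu contains an option, *decline*, that leaves her status unchanged.

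After round $n$, each player receives a final signal that includes her own status. A bound player's AI plays $C$. A free player chooses $C$ or $D$.

Ao and Wu's choice between the moral AI $M$ and the unconstrained AI $A$ is a one-round protocol. So are their models of imperfect observability and stochastic commitment, for all parameter values and in any combination. The definition excludes their right to refuse a match. It also excludes programs that condition on each other simultaneously (Tennenholtz 2004).

*Equilibrium* means sequential equilibrium, which exists in every finite game with perfect recall (Kreps and Wilson 1982). Let $F^\theta$ and $F^\tau$ be the expected material payoffs, averaged over roles, and let $\Delta=F^\theta-F^\tau$.

**Remark 1.** Without AI, cooperation can occur in equilibrium if and only if $p\ge\kappa$. In the additive game, if type $\theta$ cooperates with probability $a>0$, then $\Delta=a\gamma(r\lambda-1)$. This is Hamilton's rule.

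### 2.2 AI-Mediated Strategic Interactions

One family of deviations is available in every protocol. For $1\le k\le n+1$, a player *stops at $k$* if she follows a given strategy before round $k$, declines from then on, and defects if free.

**Lemma 1.** *Fix two strategies and let one player stop at $k$. Run the original and modified plays with the same state and private randomizations. In the modified play, she cooperates exactly when she was originally bound after round $k-1$. If $k\le n$, her opponent cooperates whenever he was originally bound after round $k$. If $k=n+1$, his action is unchanged.*

*Proof:* See Appendix.

A selfish individual can thus always collect one more round of commitment than she gives. In the additive game, these deviations determine exactly what can be achieved. Define
$$\varphi_n(x)=r\lambda^n(1+\lambda q)-p .$$

**Proposition 1.** *Let the game be additive and $n\ge1$. Some $n$-round protocol has an equilibrium with $\Delta>0$ if and only if $\varphi_n(x)>0$. If $\varphi_n(x)<0$, then in every $n$-round protocol, every equilibrium with a positive probability of cooperation has $\Delta<0$.*

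*Proof:* See Appendix.

In the protocol that attains the bound, two conditional cooperators end with one unit of voluntary cooperation. Its expected cost is $p$, in units of $\gamma$. That unit supports an exchange worth $\lambda^n$ to anyone admitted to it, so an opening commitment of size $q\lambda^n$ is needed to keep selfish individuals out. Meeting a conditional cooperator is then worth $\lambda^n+q\lambda^{n+1}$. Type $\theta$ enjoys this with a probability that is higher by $r$.

At $r=0$ we have $\varphi_n(x)=-x$. For additive payoffs, Ao and Wu's finding that cooperation erodes cooperative preferences therefore holds in every protocol.

With one round, no new technology is needed. In Ao and Wu's model of stochastic commitment, AI choice is observed, and an $M$-user is privately and independently left free with probability $\varepsilon$.

**Proposition 2.** *Let the game be additive and $\varepsilon=1/(1+\lambda q)$. The stochastic-commitment model has an equilibrium in which type $\theta$ chooses $M$, type $\tau$ chooses $A$, and $\Delta=\gamma\varepsilon\,\varphi_1(x)$.*

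*Proof:* See Appendix.

Ao and Wu's restrictions imply $\varepsilon<1/(1+\lambda)$ in the additive game. The leak in Proposition 2 lies above this bound at every share. It makes commitment just costly enough to deter selfish adopters.

## 3. Evolution of preferences

We use Ao and Wu's class of dynamics. Let $\dot x=V(x)$, with $V$ continuous and $V(0)=V(1)=0$. The dynamic is *payoff monotone* if, at each interior share, $V$ satisfies whichever of the conditions $\le0$, $<0$, $\ge0$, $>0$ is satisfied by $\Delta$ in all equilibria. In this section, the protocol may depend on $x$.

For $r>0$, define
$$
\bar x_n=\begin{cases}1,&\text{if } r\lambda^n[1+(1-r)\lambda]\ge1,\\[2mm]
\dfrac{r(\lambda^n-1)}{(1-r)(1-r\lambda^{n+1})},&\text{otherwise.}\end{cases}
$$

**Proposition 3.** *Let the game be additive, $r>0$, and $x(0)\in(0,1)$.*

1. *For every assignment of $n$-round protocols to shares and every payoff-monotone dynamic, $x(t)\le\max\{x(0),\bar x_n\}$ for all $t$.*
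2. *There is an assignment of $n$-round protocols and equilibria under which every conditional cooperator takes on a commitment and the replicator dynamic $\dot x=x(1-x)\Delta$ converges to $\bar x_n$.*

*Proof:* See Appendix.

Any positive assortativity therefore allows even a one-round moral AI to keep a positive share of users forever. Fixation is attainable exactly when $r\ge r_n$, where $r_n$ is the smaller root of $r\lambda^n[1+(1-r)\lambda]=1$. Substitution gives
$$\frac{1}{\lambda^n(\lambda+1)}<r_n<\frac1{\lambda^{n+1}} .$$
For $\lambda=4$, the thresholds are as follows.

| | No AI | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|---|
| Threshold for $r$ | 0.25 | 0.052 | 0.013 | 0.0031 |

## 4. Robustness

### 4.1 General payoffs and all equilibria

We now drop additivity, hold the protocol fixed as the population changes, and allow any equilibrium to be played.

**Proposition 4.** *For every Prisoner's Dilemma and every $b>T-R$, there is a constant $K$ with the following property. Let $r,\hat x\in(0,1)$ satisfy $r+(1-r)\hat x<\kappa$, and let*
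$$n\ge\log_\lambda(1/r)+K .$$
*Then there is an $n$-round protocol, independent of $x$, such that:*

1. *at each $x\in(0,\hat x]$, every equilibrium has $\Delta>0$;*
2. *at each $x\in(0,1)$, some equilibrium has $\Delta>0$.*

*Under every payoff-monotone dynamic, each trajectory with $x(0)>0$ eventually stays above $\hat x$.*

*Proof:* See Appendix.

The protocol makes one player a *host* and the other a *guest*. The host offers an exchange of shrinking commitments. To enter, the guest must make a gift that slightly exceeds her material gain from the exchange. Selfish guests stay out. Conditional cooperators enter because they value mutual cooperation.

Entry thus costs the guest almost nothing and benefits the host a great deal. Hosts of either type can collect this benefit, but conditional cooperators meet willing guests more often. The ratio of cost to benefit is of order $\lambda^{-n}$, so very little assortment suffices.

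### 4.2 Limits of the reversal

**Proposition 5.** *Consider any Prisoner's Dilemma.*

1. *If $p\ge\kappa$ and $r\lambda<1$, every protocol has an equilibrium with $\Delta<0$.*
2. *If an $n$-round protocol has an equilibrium with $\Delta>0$, then*
$$r\lambda^{n+1}>\frac{(\beta-\gamma)\min\{q,1-q\}}{2(T-S)} .$$

*Proof:* See Appendix.

By part 1, the restriction on $\hat x$ in Proposition 4 cannot be relaxed when $r<1/\lambda$. Once conditional cooperators are willing to cooperate without assurance, they may do so, and nobody then has a reason to offer assurance.

Part 2 matches the number of rounds. Fix any share $x<\kappa$ and let $r\to0$. The least number of rounds that reverses selection is
$$\log_\lambda(1/r)+O(1),$$
whether the reversal is required in some equilibrium or in all of them.

## 5. Conclusion

With additive payoffs and random matching, any cooperation under any protocol in our class selects against conditional cooperators. The assortativity that this conclusion can tolerate shrinks geometrically with the number of rounds of commitment. For general payoffs, a protocol of logarithmic length reverses selection in every equilibrium, up to any given share below the threshold for unaided cooperation.

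Our results concern the direction of selection between two preference types. The multi-round protocols bind their users with small probability, so selection under them may be slow. We have not optimized its speed or the welfare attained along the way.

### Declaration of AI use

This paper, including its proofs, was written by Claude, an AI system.

## A. Appendix

Throughout, normalize $P=0$ and write $g=T-R$ and $\ell=-S$. In additive games, also rescale so that $\gamma=1$. Then $T=\lambda$, $R=\lambda-1$, $S=-1$, and $b>1$. When $\omega$ is uniform on an interval, only the cell of a finite partition containing it matters, so the game is finite.

### A.1 Proof of Lemma 1

The two plays coincide before round $k$. By rule 3, the deviator keeps the status she had after round $k-1$.

If $k\le n$, her opponent receives the same signal and makes the same choice in round $k$. By rule 2, his status after that round is the same. By rule 1, he cooperates if he is then bound. If $k=n+1$, all his information is unchanged, and so is his action. $\square$

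### A.2 Proof of Proposition 1

**Necessity.** Fix an equilibrium. Say that a player *cooperates at stage $m\le n$* if she first becomes bound in round $m$, and *at stage $n+1$* if she cooperates while free. Denote the probability of cooperating at stage $m$, averaged over roles, as follows.

| | against $\theta$'s strategy | against $\tau$'s strategy |
|---|---|---|
| using $\theta$'s strategy | $a_m$ | $c_m$ |
| using $\tau$'s strategy | $u_m$ | $v_m$ |

Rule 2 gives $a_1=c_1$ and $u_1=v_1$. Since type $\tau$ defects when free, $u_{n+1}=v_{n+1}=0$. By additivity,
$$F^\theta=\sum_{m=1}^{n+1}\Big(\lambda[pa_m+(1-p)u_m]-[pa_m+(1-p)c_m]\Big).$$

Type $\tau$ can follow either type's strategy and stop at $k$. Lemma 1 therefore gives, for $1\le k\le n+1$,
$$
\begin{aligned}
F^\tau\ge I_k&:=\lambda\sum_{m\le k}[qa_m+(1-q)u_m]-\sum_{m<k}[qa_m+(1-q)c_m],\\
F^\tau\ge J_k&:=\lambda\sum_{m\le k}[qc_m+(1-q)v_m]-\sum_{m<k}[qu_m+(1-q)v_m].
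\end{aligned}
$$
Moreover, $J_{n+1}=F^\tau$.

Suppose $\varphi_n(x)\le0$, and put $\xi=-\varphi_n(x)/(q\lambda^n)\ge0$. For $2\le m\le n+2$, define
$$\mu_m=\frac pq\big(1-\lambda^{m-n-2}\big),\qquad \nu_m=\frac{(1-q)\mu_m-(1-p)}{q}.$$
Set $\mu_1=\mu_2$ and $\nu_1=1-\mu_2$. Then $\mu_{n+2}=0$, and
$$\lambda\mu_m-\mu_{m+1}=\frac pq(\lambda-1)\qquad(2\le m\le n+1).\tag{1}$$
Using $p-q=r$, we also obtain
$$\mu_2=1-r\lambda-\xi,\qquad \nu_1=r\lambda+\xi,\qquad r\lambda-\nu_2=\frac{r(\lambda-1)+(1-q)\xi}{q}\ge0.\tag{2}$$
Both sequences are thus nonincreasing. Let
$$\Psi=\sum_{k=1}^{n+1}(\mu_k-\mu_{k+1})I_k+\sum_{k=1}^{n}(\nu_k-\nu_{k+1})J_k+\nu_{n+1}J_{n+1}.$$
The weights sum to $\mu_1+\nu_1=1$. Only the last can be negative, and it multiplies $J_{n+1}=F^\tau$. Hence $\Psi\le F^\tau$.

By (1) and (2), the coefficients in $\Psi-F^\theta$ are as follows.

| Variable | Coefficient |
|---|---|
| $a_1=c_1$ | $\lambda q-\mu_2-(\lambda p-1)=\xi$ |
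| $u_1=v_1$ | $\lambda(1-q)-\nu_2-\lambda(1-p)=r\lambda-\nu_2$ |
| $a_m$, $2\le m\le n+1$ | $q(\lambda\mu_m-\mu_{m+1})-p(\lambda-1)=0$ |
| $c_m$, $2\le m\le n+1$ | $\lambda q\nu_m-(1-q)\mu_{m+1}+(1-p)=(\lambda-1)r/q$ |
| $u_m$, $2\le m\le n$ | $\lambda(1-q)\mu_m-q\nu_{m+1}-\lambda(1-p)=(\lambda-1)r/q$ |
| $v_m$, $2\le m\le n$ | $(1-q)(\lambda\nu_m-\nu_{m+1})=(1-q)(\lambda-1)r/q^2$ |

All are nonnegative, so $F^\theta\le\Psi\le F^\tau$.

Now suppose $\varphi_n(x)<0$ and $\Delta=0$. Then $\xi>0$, so the first two coefficients are positive, which forces $a_1=u_1=0$. Thus $J_1=0$. The weight $\nu_1-\nu_2$ is also positive, which forces $F^\tau=J_1$. Both types therefore earn zero. The population's average payoff is $\lambda-1$ times its probability of cooperation, so nobody cooperates.

**Sufficiency.** For $\delta>0$, put
$$e_1=q\lambda^n\delta,\qquad e_k=\lambda^{n+1-k}\delta\quad(2\le k\le n+1).$$
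Let $\omega$ be uniform on $[0,1]$. Take pairwise disjoint intervals $E^i_k$ of length $e_k$, for roles $i=1,2$ and $k\le n$, and $Z$ of length $e_{n+1}=\delta$. Choose $\delta$, independently of $x$, so that their total length $\zeta$ satisfies $\zeta<1$ and $\zeta/(1-\zeta)<\kappa$.

In round $k$, if nobody has declined earlier, player $i$ may agree to be bound on the event $\omega\in E^i_k$. Answers are public. At the end, each player learns her status and whether $\omega\in Z$.

Let type $\theta$ always agree and type $\tau$ always decline. A free player cooperates exactly when she is type $\theta$, $\omega\in Z$, and nobody has declined. By Bayes' rule, an opponent who has agreed in round 1 and in every round since is type $\theta$.

These final actions are optimal. Outside $Z$, the opponent cooperates only if bound, which has conditional probability at most $\zeta/(1-\zeta)<\kappa$. On $Z$, he cooperates if nobody has declined, and defects otherwise.

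Next, consider postponing a stop from $k$ to $k+1$. This costs $e_k$ and yields $\lambda e_{k+1}$ if the opponent is type $\theta$. For $k\ge2$ he is known to be type $\theta$, so the net gain is zero. For $k=1$, the net gain is $q\lambda e_2-e_1=0$ for type $\tau$ and $p\lambda e_2-e_1\ge0$ for type $\theta$. If nobody declines, type $\theta$ gains a further $(b-1)\delta>0$ by cooperating on $Z$. The strategies therefore form an equilibrium.

Its material payoffs are
$$F^\tau=q\lambda e_1,\qquad F^\theta=(p\lambda-1)e_1+p(\lambda-1)\sum_{k=2}^{n+1}e_k .$$
Hence
$$\Delta=(r\lambda-1)q\lambda^n\delta+p(\lambda^n-1)\delta=\delta\,\varphi_n(x).\tag{3}$$
$\square$

### A.3 Proof of Proposition 2

Write $f=1-\varepsilon=\lambda q\varepsilon$. Let a free type-$\theta$ user of $M$ cooperate against $M$ and defect against $A$. Let type $\tau$ defect whenever free. Let a type-$\theta$ user of $A$ best respond. Since AI choice reveals type, these actions are optimal.

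Type $\tau$ earns $qf\lambda$ from $A$ and $q\lambda-f$ from $M$. These are equal.

Type $\theta$ obtains utility $p(\lambda-1+b)-(1-p)f$ from $M$. From $A$ she obtains $p\max\{f\lambda,\ f(\lambda+b)-1\}$. The advantages of $M$ over these two alternatives are
$$p\lambda\varepsilon-f+p(b-1)+pf\qquad\text{and}\qquad p(\lambda+b)\varepsilon-(1-p)f .$$
Both are positive because $p\lambda\varepsilon\ge f$. Finally,
$$\Delta=p(\lambda-1)-(1-p)f-qf\lambda=\varepsilon\,[r\lambda+r\lambda^2q-p]=\varepsilon\varphi_1(x).\qquad\square$$

### A.4 Proof of Proposition 3

The function
$$\varphi_n(x)=r(\lambda^n-1)-(1-r)(1-r\lambda^{n+1})x$$
is affine, with $\varphi_n(0)>0$ and $\varphi_n(1)=r\lambda^n[1+(1-r)\lambda]-1$. On $(0,1)$, it therefore has the sign of $\bar x_n-x$.

Proposition 1 gives $V\le0$ on $[\bar x_n,1]$, which proves part 1. For part 2, use the equilibria that yield (3), which exist at every share. Then $\dot x=\delta x(1-x)\varphi_n(x)$, and every interior trajectory converges to $\bar x_n$. $\square$

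### A.5 Proof of Proposition 4

We may take $n$ odd, leaving one round idle if necessary. The host moves in odd rounds and the guest in even rounds.

A *schedule* on an interval $\Omega$ is a sequence $X_0,\dots,X_n$ of finite unions of subintervals, with $X_0=X_1=\emptyset$ and $X_k\supseteq X_{k-2}$. After round $k$, that round's mover is bound on $X_k$ and the other player on $X_{k-1}$. Let $H_k$ and $G_k$ be the host's and guest's material payoffs, integrated over $\Omega$, when each cooperates exactly on these sets.

**Lemma 2.** *There is a constant $B$, depending only on the material payoffs, such that every sufficiently large odd $n$ admits a schedule with:*

*(a) $G_n>G_{k-1}$ for every even $k$ with $2\le k<n$;*

*(b) $H_n\ge H_{k-1}-B\lambda^{-n}$ for every odd $k$ with $3\le k\le n$;*

*(c) $H_n\ge1$ and $|X_n\cap X_{n-1}|\ge1$.*

*Proof.* Let $\eta=1+R/(2g)$ and $B_0=2\lambda/(\lambda-1)$. Fix $m\ge3$ so large that
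$$\tfrac R2\,\eta^{m-3}\ge(T-S)B_0,\qquad R\eta^{m-2}-\ell B_0\ge1,\tag{4}$$
and let $n\ge m+2$. The interval $\Omega$ has two parts.

The first part is $[0,L)$, where $L=\eta^{m-2}$. Put $s_k=\eta^{m-1-k}$ for $1\le k<m$, and $s_k=0$ for $k\ge m$. For $k\ge1$, let $X_k$ meet this part in $[0,L-s_k)$.

The second part consists of disjoint intervals $E_j$, for $m+2\le j\le n$, with lengths
$$e_j=\lambda^{m+2-j}+\lambda^{m+2-n}.$$
Their total length is at most $B_0$. The mover in round $j$ adds $E_j$ to her set. If $\ell>g$, the other player includes $E_j$ from the start, in $X_2$ or $X_3$. If $\ell\le g$, the other player never includes it. In both cases, adding $E_j$ in round $j$ costs the mover $\gamma e_j$ and gives her opponent $\beta e_j$. Note that $\beta e_{j+1}>\gamma e_j$.

At the end, both players are bound on $[0,L)$. By (4), $G_n,H_n\ge RL-\ell B_0\ge1$. This proves (c), and also (a) for $k=2$, since $G_1=0$.

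For $k\ge3$, consider the gain to the round-$k$ mover from completing the schedule rather than ending it after round $k-1$. On the first part, the gain is
$$Ts_{k-1}-gs_{k-2}=\begin{cases}Rs_{k-1}/2,&3\le k\le m,\\ -g,&k=m+1,\\ 0,&k\ge m+2.\end{cases}$$
For $k=3$, the gain on the second part is at least $-(T-S)B_0$, so the total is nonnegative by (4).

For $k\ge4$, the gain on the second part is a sum over $j\ge\max\{k,m+2\}$. Its terms are $-\gamma e_j$ for her own rounds and $\beta e_j$ for her opponent's. Pair each of her own rounds $j<n$ with round $j+1$. Every pair has a positive sum, and round $n$ belongs to the host. The whole sum is therefore positive for the guest and at least $-\gamma e_n$ for the host. When $k=m+1$, the term $\beta e_{m+2}>g$ is left unpaired and covers the loss on the first part.

This proves (a) and (b), with $B=2\gamma\lambda^{m+2}$. $\square$

**The protocol.** Put
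$$z=\frac{2B\lambda^{-n}}{R-S},\qquad w=\frac{G_n}{\ell}+z .$$
Choose $K$ so that the assumed bound on $n$ makes Lemma 2 applicable and ensures
$$\ell z<b,\qquad (2\ell+T)z<r.\tag{5}$$
Let $\omega$ be uniform on an interval of length $N$. It contains disjoint copies of $\Omega$, an interval $Z$ of length $z$, and an interval $W$ of length $w$. Call their union the *active set*, and let $\zeta$ be its probability. Choose $N$ so large that
$$\frac{r+(1-r)\hat x+\zeta}{1-\zeta}<\kappa.\tag{6}$$
All payoffs below are multiplied by $N$. The rules are as follows.

- In round 1, the host may *open*, which binds him on $Z$. If he declines, nothing further is offered.
- In each even round, the guest is asked to agree or decline, provided nobody has declined so far.
- In each later odd round, the host is asked, provided he himself has not declined. He is not told the guest's answers.
- Agreement in round $k\ge2$ binds the mover on $X_k$ if nobody has declined earlier. Otherwise it leaves the mover's status unchanged. Agreement in round 2 also binds the guest on $W$.
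- At the end, each player learns her own status. If $\omega\in Z$ and the host has never declined, the guest also receives a *certificate* saying so, whatever her own answers were.

No other information is given. These rules satisfy Definition 1. Fix $x\in(0,\hat x]$ and any equilibrium.

**Step 1: A free player cooperates exactly when she is a type-$\theta$ guest with a certificate.** Type $\tau$ defects whenever free. Types and answers are independent of $\omega$. Outside the active set, both players are free and there is no certificate.

A free type-$\theta$ host knows only his type, his answers and his status. Under any completely mixed strategies, he assigns probability at most $(p+\zeta)/(1-\zeta)$ to the event that the guest is type $\theta$ or $\omega$ is active. The bound passes to consistent beliefs. The guest defects outside this event, so by (6) he defects.

The host therefore cooperates only on the active set. A free guest without a certificate assigns that set probability at most $\zeta/(1-\zeta)<\kappa$, and defects. With a certificate she knows that the host is bound, and cooperates if she is type $\theta$.

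The host's answers cannot depend on the guest's. Hence her answers do not affect her payoff on $Z$.

**Step 2: A type-$\tau$ guest declines in round 2.** We have $G_k\le G_n$ for every $k\ge1$. For odd $k$ this follows from (a). For even $k$ it follows from $G_k\le G_{k+1}$, since more cooperation by the host helps her.

If she agrees, her payoff on $\Omega\cup W$ is thus at most $G_n-\ell w=-\ell z$, however play continues. Declining gives zero.

**Step 3: In rounds $k\ge2$, a type-$\theta$ guest and both types of host agree whenever asked.** We use backward induction, assuming the claim for all later rounds.

For even $k\ge4$, agreement leads to completion. By (a), this strictly raises the guest's material payoff, and it does not reduce mutual cooperation. For $k=2$, agreement raises her utility by
$$-\ell z+b\,|X_n\cap X_{n-1}|\ge b-\ell z>0 .$$

For odd $k\ge3$, the host has learned nothing. He believes that the guest has followed her equilibrium strategy, and that she is type $\theta$ with positive probability, either $p$ or $q$. Against type $\tau$, his answer does not affect his payoff, by Steps 1 and 2.

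Against type $\theta$, agreeing now and later produces the certificate. This gains him at least $(R-S)z=2B\lambda^{-n}$ on $Z$. If she has already declined, nothing else changes. Otherwise the schedule is completed. By (b), completion costs him at most $B\lambda^{-n}$, and it does not reduce mutual cooperation. Both types of host therefore strictly prefer to agree.

**Step 4: Fitness.** A host who opens earns material payoff $\Gamma=H_n+Tw+Rz\ge1$ against type $\theta$, and $-\ell z$ against type $\tau$. A host who declines earns zero. Since $p\Gamma-\ell z\ge r-\ell z>0$, a type-$\theta$ host opens.

As host, type $\theta$ therefore earns at least $p\Gamma-\ell z$, while type $\tau$ earns at most $q\Gamma$. As guest, type $\theta$ earns at least $-\ell z$, while type $\tau$ earns at most $Tz$. By (5),
$$2N\Delta\ \ge\ r\Gamma-(2\ell+T)z\ >\ 0 .$$
This proves part 1.

**Step 5: Other shares and dynamics.** For any $x\in(0,1)$, fix final actions as in Step 1 and take a sequential equilibrium of the resulting finite game. Extend its beliefs to the final stage along a convergent subsequence of trembles.

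Under these actions, cooperation occurs only on the active set. A free player without a certificate thus expects cooperation with probability at most $\zeta/(1-\zeta)<\kappa$. The fixed actions are therefore optimal, and we have an equilibrium of the protocol. Steps 2–4 apply to it unchanged, proving part 2.

Finally, a payoff-monotone $V$ is continuous and positive on $(0,\hat x]$. A trajectory starting in this interval passes $\hat x$ in finite time, and no trajectory can return to $\hat x$ from above. $\square$

### A.6 Proof of Proposition 5

**Part 1.** Let both types decline at every information set. When free, let type $\theta$ cooperate and type $\tau$ defect. Generate beliefs from trembles that are the same for both types in every round.

Type $\theta$ then always assigns probability $p\ge\kappa$ to facing type $\theta$, so cooperation is optimal at each of her final information sets. By rule 3, no current or future choice of a player changes her opponent's action. Declining is therefore optimal as well. In this equilibrium,
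$$\Delta=pR+(1-p)S-qT=r(R-S)-qg-(1-q)\ell\le r\beta-\gamma<0 .$$

**Part 2.** Fix an equilibrium. Let $\pi_{ij}$ be the material payoff of type $i$'s strategy against type $j$'s, averaged over roles. Let
$$Q=F^\tau-[q\pi_{\theta\theta}+(1-q)\pi_{\theta\tau}]\ge0$$
be type $\tau$'s loss from copying type $\theta$ completely. Then
$$\Delta=r(\pi_{\theta\theta}-\pi_{\theta\tau})-Q.\tag{7}$$

Consider an auxiliary match in which each player independently uses $\theta$'s strategy with probability $q$, and $\tau$'s otherwise. Its expected material payoff is $F^\tau-qQ$. For $1\le k\le n+1$, let $y_k$ be the probability, averaged over roles, that a player in this match cooperates but is not bound after round $k-1$. Put $y_{n+2}=0$.

Type $\tau$ faces exactly this distribution of opponents. She can randomize in the same way and stop at $k$. By Lemma 1, her own action then switches from $C$ to $D$ with probability $y_k$, and never the other way. Her opponent's action switches from $C$ to $D$ with probability at most $y_{k+1}$. Since the deviation earns at most $F^\tau$,
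$$\gamma y_k-\beta y_{k+1}\le qQ .$$
Iterating from $k=n+1$ down to $k=1$ gives
$$y_1\le\frac{qQ}{\gamma}(1+\lambda+\dots+\lambda^n)\le\frac{qQ\lambda^{n+1}}{\beta-\gamma}.\tag{8}$$

Let $h_j$ be the probability that someone cooperates when $\theta$'s strategy meets type $j$'s. Since $P=0$, we have $|\pi_{\theta j}|\le(T-S)h_j$. In the auxiliary match, someone cooperates with probability at most $2y_1$. Hence
$$2y_1\ge q^2h_\theta+2q(1-q)h_\tau\ge q\min\{q,1-q\}\,(h_\theta+h_\tau).$$
Combining this with (7) and (8),
$$\Delta\le Q\left[\frac{2(T-S)\,r\lambda^{n+1}}{(\beta-\gamma)\min\{q,1-q\}}-1\right].$$
If $\Delta>0$, the bracket must be positive. $\square$
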